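# Score Matching for Bounded-Degree Markov Random Fields with Polynomially Many Latent States

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching estimates a non-normalized model without computing its normalization constant. With latent variables, there is one unknown constant for each latent state, and the estimation problem is no longer convex. We consider models in which, given an arbitrary latent variable, the $n$ observed variables form a Markov random field with bounded degree and bounded polynomial coefficients. The variables are binary, or continuous with exponential tails. The graph is unknown and may change with the latent state, and the temperature may be any constant. Assume that the latent variable has polynomially many states, up to a fine discretization. We prove that for every $\gamma>0$, the field that generated an observation can then be found in polynomial time, with high probability, up to Euclidean error $O(n^\gamma)$; the parameter space has diameter of order $\sqrt n$. This needs no separation between the states. If the components of a finite mixture are $n^\gamma$ apart and have inverse-polynomial weights, we also recover all labels exactly and the parameters to any inverse-polynomial accuracy. Both results follow from a method that estimates such a field, up to a short list of candidates and with a dimension-free error, when only a small fraction of the data comes from it.

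**Keywords:** non-normalized densities, score matching, latent variables, mixture models, list-decodable estimation, sum of squares

## 1. Introduction

Many models in image analysis and statistical physics are specified by an energy function whose normalization constant cannot be computed. Real data, however, seldom come from a single such model.

Assume we observe a random vector $\mathbf x$ with $n$ coordinates and density

$$p_{\mathbf x}(\xi)=\int \frac{\exp U_h(\xi)}{Z(U_h)}\,dP(h). \tag{1}$$

The variable $h$ is latent, and both its distribution $P$ and the functions $U_h$ are unknown. We want to find, for each observation, the function $U_h$ that produced it.

When there is no latent variable, the problem is solved by score matching (Hyvärinen, 2005), which for polynomial $U$ is a least-squares problem (see Pabbaraju et al., 2023). Hyvärinen named two cases that his method left open: discrete data and intractable latent variables. He later treated the first (Hyvärinen, 2007). The second is harder. The posterior of $h$ involves ratios of the constants $Z(U_h)$, and objective functions for (1) may have many local minima.

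For Gaussian components, the way to handle a large number of latent states is to use the concentration of each component around its mean. A Markov random field at low temperature has no such concentration. It may have many phases, and two of its phases may be as far apart as two different models.

In this paper, we use a different kind of concentration. The partial integration behind score matching holds conditionally on all distant variables. Sums of the resulting terms are therefore concentrated at every temperature. We search for a *subset of the data on which the partial integration identities hold*, and prove that a convex relaxation of this search succeeds.

The result is an estimator for (1) when the conditional models are fields of bounded degree. It requires no initialization, no sampling from the model, and no assumption on the form of the map $h\mapsto U_h$ other than a bound on the size of its range. To our knowledge, it is the first polynomial-time guarantee for mixtures of polynomially many such fields with unknown graphs at arbitrary temperature. One proof covers continuous and binary data.

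## 2. Estimation by Score Matching on Subsets

We first define the conditional models. Fix integers $d\ge1$ and $s\ge0$ and a number $B\ge 1$. Let $n\ge2$, and let the data space be $\mathbb R^n$ or $\{-1,1\}^n$. In the binary case all polynomials are taken to be multilinear. The class $\mathcal M$ consists of the densities $p\propto\exp U$ such that:

1. $U$ is a polynomial of degree at most $d$, without constant term, whose coefficients are at most $B$ in absolute value.
2. The graph that joins two variables when they occur in a common monomial of $U$ has maximum degree at most $s$.
3. $E|x_i|^j\le (Bj)^j$ for all $i$ and all integers $j\ge1$.

The last condition is automatic for binary data and for the usual confining potentials (Section 3.2). Nothing requires $B$ to be small. Throughout, $C$ denotes constants that depend only on $d,s,B$ and may change from line to line.

For continuous data, the score function is $\psi_i=\partial_iU$. For binary data, we give that name to $\psi_i=\tanh(\partial_iU)$, the conditional mean of $x_i$ given the other variables. We parametrize the model by the coefficients of its score function:

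$$\psi_i(\xi;\theta)=\sum_\kappa\theta_{i,\kappa}\,\xi^\kappa .$$

In the continuous case, $\xi^\kappa$ runs over the monomials of degree at most $d_0=d-1$. In the binary case, it runs over those of degree at most $d_0=s$ that do not contain $\xi_i$. For a model in $\mathcal M$, the entries of $\theta$ are at most $A=dB$ in absolute value. We say that $\theta$ is *carried by* a graph if $\theta_{i,\kappa}=0$ unless every variable in $\xi^\kappa$ is $i$ or a neighbour of $i$.

On $\mathcal M$, the Euclidean distance $\|\theta-\theta'\|$ is within a factor $C$ of the Euclidean distance between the coefficients of $U$ and $U'$. This is immediate in the continuous case. In the binary case it follows from Parseval's identity, because $\tanh$ is bi-Lipschitz on bounded intervals. Every parameter vector in $\mathcal M$ has norm at most $C\sqrt n$.

The objective function of a single observation is

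$$J(\xi;\theta)=\sum_i\Big[\partial_i\psi_i+\tfrac12\psi_i^2\Big]\quad\text{(continuous)},\qquad J(\xi;\theta)=\sum_i\Big[-\xi_i\psi_i+\tfrac12\psi_i^2\Big]\quad\text{(binary)}.$$

These are the objectives of Hyvärinen (2005) and, up to an affine change, Hyvärinen (2007). Behind them are the operators

$$D_i^\theta f=\partial_if+\psi_if\quad\text{(continuous)},\qquad D_i^\theta f=(\psi_i-\xi_i)f\quad\text{(binary)}.$$

In the binary case, $D_i^\theta$ is applied only to polynomials that do not contain $\xi_i$. If $\mathbf x$ follows a model in $\mathcal M$ with parameter $\theta^*$, then for every such polynomial $f$,

$$E\{D_i^{\theta^*}f(\mathbf x)\}=0. \tag{2}$$

For continuous data this says that $\int\partial_i(fp)=0$, which holds because $fp$ and its derivative are integrable. For binary data it is the definition of the conditional mean.

Our first theorem shows that the objective of one observation already measures the distance to the true parameter.

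**Theorem 1** *Let $\mathbf x$ follow a model in $\mathcal M$ with parameter $\theta^*$. Let $\theta$ have entries in $[-A,A]$ and be carried by a graph of maximum degree $s'$, and put $\Delta=\|\theta-\theta^*\|$. For every integer $q\ge1$, with probability at least $1-4e^{-2q}$,*

$$\tfrac12(\Delta/\lambda-1)_+^2-\lambda\Delta\ \le\ J(\mathbf x;\theta)-J(\mathbf x;\theta^*)\ \le\ \tfrac12\lambda^2\Delta^2+\lambda\Delta, \tag{3}$$

*where $\lambda=(2q)^C$ and $C$ may also depend on $s'$.*

The proof is in Appendix A. Given a list of candidate parameters, we can thus assign each observation to the candidate with the smallest $J$. The real difficulty is to find the list, since the parameter space has exponentially many well-separated points.

Let $\mathbf x(1),\dots,\mathbf x(T)$ be the data. For $w\in\{0,1\}^T$ and a given subset size $m$, write $\langle f\rangle_w=\frac1m\sum_tw_tf(\mathbf x(t))$. We look for a graph $G$ of maximum degree at most $s$, a parameter $\theta$ carried by $G$, and a vector $w$ such that

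$$\sum_tw_t=m,\qquad |\theta_{i,\kappa}|\le A,\qquad |\langle\xi^\mu\rangle_w|\le K,\qquad |\langle D_i^\theta\xi^\mu\rangle_w|\le\tau \tag{4}$$

for all $i$, $\kappa$ and all monomials $\xi^\mu$ of degree at most $a$. The last condition is the sample version of (2) on the chosen subset. The values of $a$, $K$ and $\tau$ are set by an integer $r$, which trades accuracy against time. The system is not convex, and we replace it by a semidefinite relaxation, defined in Appendix B.

**Theorem 2** *Let $r\ge1$ and $1\le m\le T$ be integers, and put $\alpha=m/T$. There is an algorithm that takes $T$ points, runs in time polynomial in the size of the data and in $(nr)^r$, and returns at most $4/\alpha$ vectors. Each vector has entries in $[-A,A]$ and is carried by a graph of maximum degree at most $C$.*

*Assume that $m$ of the points are independent draws from a model in $\mathcal M$ with parameter $\theta^*$. With probability at least $1-(nr)^{Cr}/m$ over these draws, and for every choice of the other points, some returned vector $\hat\theta$ satisfies*

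$$\|\hat\theta-\theta^*\|\le(2r)^C\,\alpha^{-1/(2r)}. \tag{5}$$

The bound (5) does not depend on the dimension. The other points may form the great majority of the data, and may be chosen by an adversary who has seen the draws.

We can now estimate the model (1). Split $2T$ observations into two halves, and compute a list from each half. For each observation $\mathbf x(t)$, let $\hat\theta(t)$ be the vector that minimizes $J(\mathbf x(t);\cdot)$ over the list from the other half.

**Theorem 3** *Let $(h(t),\mathbf x(t))$, $t=1,\dots,2T$, be independent draws from (1), of which only the $\mathbf x(t)$ are observed. Assume that every conditional model belongs to $\mathcal M$, and that its parameter $\theta(h)$ always lies in a union of $k$ unknown sets of diameter at most $1/n$. Let $r\ge1$ be an integer, $0<\varepsilon<1$, and $T\ge(nr)^{Cr}k/\varepsilon^2$. Use $m=\lceil\varepsilon T/(8k)\rceil$. Then for each $t$, with probability at least $1-\varepsilon$,*

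$$\|\hat\theta(t)-\theta(h(t))\|\le(k/\varepsilon)^{1/(2r)}\,(r\log T)^C. \tag{6}$$

Suppose that $k$ and $1/\varepsilon$ are polynomial in $n$, and take the smallest admissible $T$. A large constant $r$ gives error $O(n^\gamma)$ in polynomial time, for any $\gamma>0$. The root-mean-square error per variable is then $O(n^{\gamma-1/2})$. Taking $r$ of order $\log n$ gives polylogarithmic error in quasi-polynomial time.

The error in (6) cannot tend to zero in general, because nearby models produce overlapping data. When the states are separated, we obtain more.

**Corollary 4** *Let (1) be a finite mixture of models in $\mathcal M$ with weights at least $w_0$. Let $r\ge1$ be an integer, $0<\varepsilon<1$, and $T\ge(nr)^{Cr}/(w_0\varepsilon)^2$. Assume that the parameters of any two components are at least $w_0^{-1/(2r)}(r\log T)^C$ apart. There is an algorithm, with running time as in Theorem 2, that with probability at least $0.99$ partitions $2T$ independent observations exactly according to their components and estimates every weight and every parameter vector to within $\varepsilon$.*

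Theorem 3 and the corollary are proven in Appendix C.

## 3. Examples

Here we give three examples that show what the theorems cover and how far they could be improved.

### 3.1 Gaussian Location Models

Take $U=-\frac12\|\xi\|^2+b^T\xi$, where the mean $b$ has bounded entries. The graph is empty, and the parameter distance is the distance between the means.

Theorem 2 then gives the known form of the trade-off for list-decodable mean estimation, up to the factor $(2r)^C$ (Diakonikolas et al., 2018; Kothari et al., 2018). Diakonikolas et al. (2018) also show that, for fixed $\alpha$, a statistical query algorithm with error of order $\alpha^{-1/r}$ needs either $2^{n^{\Omega(1)}}$ queries or query accuracy $n^{-\Omega(r)}$. This is evidence that the dependence on $n^r$ in Theorem 2 is necessary even for the simplest members of $\mathcal M$.

For Gaussian location mixtures without outliers, a smaller separation than that of Corollary 4 suffices in polynomial time (Liu and Li, 2022). We do not know whether this extends to $\mathcal M$.

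### 3.2 Fields at Low Temperature

The binary class contains all Ising models with bounded degree and bounded couplings and fields. Approximating $Z$ is NP-hard for such models beyond the uniqueness threshold (Sly and Sun, 2012).

For continuous data, take $U=-\sum_i\xi_i^d+V$, where $d$ is even, $V$ has degree less than $d$, and conditions 1 and 2 hold. This includes coupled double-well potentials. To verify condition 3, apply (2) to $f=\xi_i^{j+1}$ with $j$ even:

$$d\,E x_i^{j+d}=(j+1)Ex_i^j+E\{x_i^{j+1}\partial_iV\}.$$

Let $y=\max_i(Ex_i^{j+d})^{1/(j+d)}$. If $y\ge1$, Hölder's inequality gives $y^{j+d}\le(j+1+C)y^{j+d-1}$. Hence $y\le j+C$, and condition 3 holds with a larger constant $B$.

These models show why it is not enough to apply a mean estimator to the sufficient statistics. For a ferromagnet with long-range order, $n^{-1/2}\sum_ix_i$ has variance of order $n$. An error bound proportional to the largest standard deviation of the statistics is then as large as the whole parameter space.

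### 3.3 Hidden Units

Consider a Boltzmann machine with $j$ binary hidden units whose conditional models belong to $\mathcal M$. The hidden units may interact with each other arbitrarily. One unit may act on all visible variables, and may change their couplings and their graph. The marginal distribution of $\mathbf x$ need not have any conditional independences. Theorem 3 applies with $k=2^j$, so the time is polynomial for $j=O(\log n)$.

The latent variable may also be continuous. If $h\in[0,1]^j$ and $\theta(h)$ is any $L$-Lipschitz function, we can take $k=\lceil nL\sqrt j\,\rceil^j$. The time is polynomial when $j$ is fixed and $L$ is polynomial in $n$.

## 4. Discussion

We now compare the method with the closest earlier work.

### 4.1 Comparison with Estimators for Non-Normalized Models

Matsuda and Hyvärinen (2019) estimate non-normalized mixtures by noise-contrastive estimation, and Bao et al. (2020) extend score matching to latent variables through a variational posterior. Both methods optimize non-convex objectives, with no polynomial-time guarantee of finding a global optimum. Anandkumar et al. (2012) learn mixtures of graphical models by a spectral method, under rank conditions and restrictions on the union of the graphs. Mixtures of exponential families are also studied by Sood and Shah (2026); we have not compared their hypotheses with ours in detail.

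Theorem 1 has close relatives. The conditional centring that it uses goes back to Besag (1974), and was used without mixing assumptions by Comets and Janžura (1998) and Chatterjee (2007). Dagan et al. (2021) estimate an Ising model at any constant temperature from one observation, provided that it lies in a *known* set of small metric entropy. In Theorem 3 that set is unknown. Finding it efficiently is our main contribution.

### 4.2 Comparison with Sum-of-Squares Methods

Estimation from a minority of good data was developed by Charikar et al. (2017). The use of sum-of-squares certificates of moment bounds for mixtures is due to Hopkins and Li (2018) and Kothari et al. (2018). Our rounding step, which minimizes the norm of the weights and then conditions on one observation, follows Karmalkar et al. (2019) and Raghavendra and Yau (2020).

The guarantees for mean estimation require concentration of the data, for example sub-Gaussian tails in every direction (Diakonikolas et al., 2025). For Ising models, Diakonikolas et al. (2021) obtain dimension-free robust estimation under Dobrushin's high-temperature condition, with a small fraction of outliers.

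The new step here is identity (9) in Appendix B. It writes the squared distance between two models as the sum of two statistics, each controlled by the partial integration identities of one of the models. This takes the place of the linear discriminant between two Gaussians, and it needs no concentration of the data.

### 4.3 Conclusion

We have shown that the identities behind score matching suffice to estimate a wide class of non-normalized latent variable models in polynomial time. The main assumptions are that the conditional models have bounded degree, bounded coefficients and light tails, and that the latent variable has polynomially many states at resolution $1/n$.

Dense conditional models, such as overcomplete ICA with unrestricted filters, are not covered. Without separation we obtain the bound (6), not consistency or a guarantee in total variation. The exponents in the running time are large, and we make no claim about practical performance.

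## Appendix A. Proof of Theorem 1

Fix a model in $\mathcal M$ with parameter $\theta^*$ and graph $G^*$. Write $E$ for its expectation and $D_i^*$ for $D_i^{\theta^*}$. Let $\Gamma\supseteq G^*$ be a graph of bounded degree, and let $N_i$ consist of $i$ and its neighbours in $\Gamma$. We use the following terms.

- An index $\beta=(i,\kappa)$ is *active* if all variables of $\xi^\kappa$ are in $N_i$. We call $i$ its *site*.
- A polynomial is *local at $i$* if its variables are within distance two of $i$ in $\Gamma$, and its degree and the sum of its absolute coefficients are at most $C$.
- A polynomial $X$ is *centred at $i$* if $E\{Xf\}=0$ for every polynomial $f$ that has no variable in $N_i$.

If $f$ does not contain $\xi_i$, then

$$(D_i^\theta g)f=D_i^\theta(gf). \tag{7}$$

By (2), every polynomial $D_i^*g$ is therefore centred at $i$.

**Lemma 5** *For each active $\beta=(i,\kappa)$ there is a polynomial $g_\beta$, local at $i$, with the following property. If $R=\sum_{\kappa'}R_{\kappa'}\xi^{\kappa'}$, where the sum is over active indices $(i,\kappa')$, then $g_\beta R-R_\kappa$ is centred at $i$. The polynomial $g_\beta$ depends on $\Gamma$ only through $N_i$. In the binary case it does not contain $\xi_i$.*

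Proof of lemma: Let $f$ have no variable in $N_i$. In the continuous case, expand $\partial^\kappa R$ around $\xi$ and evaluate at zero:

$$R_\kappa=\sum_\eta\frac{(-\xi)^\eta\,\partial^{\kappa+\eta}R(\xi)}{\kappa!\,\eta!}.$$

Here $\eta$ runs over the multi-indices of order at most $d_0$ supported in $N_i$. Multiply by $f$ and take expectations. By (2), $E\{v\,\partial_lv'\}=-E\{v'D_l^*v\}$ for all polynomials $v,v'$. Using this and (7), move all derivatives off $R$. We get $R_\kappa Ef=E\{g_\beta Rf\}$, where

$$g_\beta=\sum_\eta\frac{(-D^*)^{\kappa+\eta}(-\xi)^\eta}{\kappa!\,\eta!}.$$

The operators $D_l^*$ commute, so the multi-index power is well defined. Only the variables in $N_i$ and their neighbours in $G^*$ occur, and the degree and the coefficients are bounded.

In the binary case, let $N'=N_i\setminus\{i\}$ and put

$$g_\beta(\xi)=\frac{2^{-|N'|}\,\xi^\kappa}{\Pr\{\mathbf x_{N'}=\xi_{N'}\mid \mathbf x_{N_i^c}=\xi_{N_i^c}\}}.$$

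The denominator is at least $1/C$. It depends only on $\xi_{N'}$ and on the $G^*$-neighbours of $N_i$ outside $N_i$. Thus $g_\beta$ is local and does not contain $\xi_i$. The conditional expectation of $g_\beta R$ given $\mathbf x_{N_i^c}$ is the uniform average of $\xi^\kappa R$, which equals $R_\kappa$. ∎

**Lemma 6** *For each active $\beta$, let $X_\beta$ be local and centred at the site of $\beta$. For every vector $u$ supported on the active indices and every integer $q\ge1$,*

$$E\Big(\sum_\beta u_\beta X_\beta\Big)^{2q}\le(2q)^{Cq}\|u\|^{2q}.$$

Proof of lemma: Let $L(\beta,\beta')=1$ if both indices are active and their sites are within distance three in $\Gamma$, and let it be zero otherwise. Then $\sum_{\beta'}L(\beta,\beta')\le C$.

Expand the power as a sum over tuples $(\beta_1,\dots,\beta_{2q})$ of active indices. Join two positions $j\ne j'$ if $L(\beta_j,\beta_{j'})=1$. If a position with site $i$ is isolated, none of the other factors has a variable in $N_i$, so the term vanishes.

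For any other tuple, choose a spanning forest $F$ of the positions in which every tree has at least two vertices. There are at most $q$ trees. We can therefore choose a set $S$ of exactly $q$ positions such that both $S$ and its complement meet every tree. With $P_S=\prod_{j\in S}u_{\beta_j}$, we have

$$\Big|\prod_ju_{\beta_j}\Big|\le\tfrac12\big(P_S^2+P_{S^c}^2\big).$$

The polynomial $\prod_jX_{\beta_j}$ has degree at most $Cq$, and its absolute coefficients sum to at most $C^q$. By condition 3 and Hölder's inequality, its expectation is at most $(2q)^{Cq}$ in absolute value.

There are at most $(2q)^{2q}4^q$ pairs $(F,S)$, and the roles of $S$ and $S^c$ are symmetric. It remains to prove that for each pair,

$$\sum_{\beta_1,\dots,\beta_{2q}}P_S^2\prod_{\{j,j'\}\in F}L(\beta_j,\beta_{j'})\le C^q\|u\|^{2q}. \tag{8}$$

Root each tree at a position in $S$. For each non-root position in $S$, bound the factor that joins it to its parent by one. Then sum over the indices $\beta_j$ with $j\notin S$, starting with the deepest positions. At its turn, each such index occurs only in the factor that joins it to its parent, so its sum is at most $C$. What remains is the sum of $P_S^2$ over the indices in $S$, which is $\|u\|^{2q}$. ∎

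To prove the theorem, let $\Gamma$ be the union of $G^*$ and the graph that carries $\theta$. Put $u=\theta-\theta^*$, and define

$$R_i=\sum_\kappa u_{i,\kappa}\xi^\kappa,\qquad Q_i=\sum_\kappa u_{i,\kappa}\,g_{i,\kappa},$$

where the sums are over active indices. In both the continuous and the binary case,

$$J(\xi;\theta)-J(\xi;\theta^*)=W_1+\tfrac12\sum_iR_i^2,\qquad \Delta^2=W_2+\sum_iQ_iR_i,$$

where

$$W_1=\sum_{i,\kappa}u_{i,\kappa}D_i^*\xi^\kappa,\qquad W_2=\sum_{i,\kappa}u_{i,\kappa}\big(u_{i,\kappa}-g_{i,\kappa}R_i\big).$$

By Lemmas 5 and 6, $W_1$ and $W_2$ have $L^{2q}$ norm at most $(2q)^C\Delta$.

Each site has at most $C$ active indices. Hence $\sum_iR_i^2\le C\sum u_{i,\kappa}^2(\xi^\kappa)^2$ and $\sum_iQ_i^2\le C\sum u_{i,\kappa}^2g_{i,\kappa}^2$. By Minkowski's inequality and condition 3, $(\sum_iR_i^2)^{1/2}$ and $(\sum_iQ_i^2)^{1/2}$ also have $L^{2q}$ norm at most $(2q)^C\Delta$.

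By Markov's inequality, these four quantities are all at most $\lambda\Delta$ in absolute value, with probability at least $1-4e^{-2q}$. This gives the upper bound in (3). On the same event, the Cauchy–Schwarz inequality gives $\Delta^2\le\lambda\Delta+\lambda\Delta(\sum_iR_i^2)^{1/2}$, and the lower bound follows. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Relaxation

In (4), take $a=C_1r$, $K=2(Ba)^a$ and $\tau=n^{-C_2r}$. The relaxation has degree $\ell=C_3r$. The constants $C_1,C_2,C_3$ are integers, chosen sufficiently large in this order.

Let $\Omega$ be the set of triples $(G,\theta,w)$, where $G$ has maximum degree at most $s$, $\theta$ is any real vector carried by $G$, and $w\in\{0,1\}^T$. Consider the polynomials in the edge indicators of $G$, in $\theta$ and in $w$ that have total degree at most $\ell$ and degree at most two in $w$. Let $\mathcal A$ be the space of functions on $\Omega$ that they define.

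This space has an explicit basis. Write a monomial as $1\{H\subseteq G\}\,\theta^\sigma w^{\sigma'}$ with $w^{\sigma'}$ multilinear, and add to $H$ the edges that $G$ must contain for $\theta^\sigma$ to be non-zero. If $H$ now has a vertex of degree greater than $s$, the monomial is zero on $\Omega$. The distinct remaining monomials are linearly independent: in a linear relation, take a minimal $H$ that occurs and evaluate at $G=H$.

Write the conditions (4) as polynomial inequalities $c\ge0$, and add $w_t\ge0$ and $1-w_t\ge0$. Call these polynomials $c$ the *constraints*. We write $f\preceq g$ if, as a function on $\Omega$, $g-f$ is a sum of terms

$$v^2c_1\cdots c_j\qquad(j\ge0),$$

where $v$ is a polynomial and the $c_i$ are constraints. Each term must have total degree at most $\ell$ and degree at most two in $w$. Such a sum is called a *certificate*.

A *pseudo-expectation* is a linear functional $\tilde E$ on $\mathcal A$ such that $\tilde E1=1$, $\tilde Ef\ge0$ whenever $0\preceq f$, and $|\tilde Ef|\le A^\ell$ for every monomial $f$. Evaluation at a solution of (4) is an example.

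At most two constraints in a product involve $w$. The pseudo-expectations are therefore described by semidefinite conditions of total size $T^Cn^{Cr}$. The algorithm finds one that minimizes $\sum_t\pi_t^2$, where $\pi_t=\tilde Ew_t$. If there is none, it returns the zero vector.

Let $I$ index the $m$ draws from the model. Assume from now on that their empirical moments up to order $a+d_0$ are within $\tau/(a+C)$ of the true moments. By Chebyshev's inequality and a union bound, this fails with probability at most $(nr)^{Cr}/m$. Under this assumption, (2) shows that $(G^*,\theta^*,1_I)$ solves (4). The rest of the proof is deterministic.

### B.2 Three Rules for Certificates

(i) Suppose that $1\pm y_1,\dots,1\pm y_j$ are positive multiples of constraints. Then $1\pm y_1\cdots y_j$ is a non-negative combination of products of constraints. This follows by induction from

$$1\pm yy'=\tfrac12\big[(1+y)(1\pm y')+(1-y)(1\mp y')\big].$$

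(ii) If $-z\preceq Z\preceq z$ for a number $z$, then $PQZ\preceq\frac z2(P^2+Q^2)$, provided that the degrees permit. Indeed, the difference equals $\frac14(z-Z)(P+Q)^2+\frac14(z+Z)(P-Q)^2$.

(iii) Put $\Gamma=G\cup G^*$. Given $j$ vertices, the *pattern* of $G$ around them is the set of edges of $G$ that have an endpoint within $\Gamma$-distance three of those vertices. Every function $f$ of the pattern is a polynomial of degree at most $Cj$ in the edge indicators.

To see this, write $f(G)=\sum_{H\subseteq G}\hat f(H)$, where $\hat f(H)=\sum_{H'\subseteq H}(-1)^{|H\setminus H'|}f(H')$. If an edge of $H$ is outside the pattern of $H$, adding or removing it changes the pattern of no subgraph of $H$, so $\hat f(H)=0$. A pattern has at most $Cj$ edges, which proves the claim.

Applying this to $\sqrt f$ shows that every non-negative function of the pattern is the square of a polynomial of degree at most $Cj$.

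### B.3 The Main Inequality

We use the notation of Appendix A with $\Gamma=G\cup G^*$, which now varies over $\Omega$. Put $u=\theta-\theta^*$. This vector vanishes at inactive indices. For active $\beta=(i,\kappa)$ define

$$Y_\beta=D_i^\theta g_\beta,\qquad Y_\beta'=u_\beta-Y_\beta,$$

and let both be zero for inactive $\beta$. With $\Phi=\sum_\beta u_\beta Y_\beta$ and $\Phi'=\sum_\beta u_\beta Y'_\beta$, we have for every $\xi$

$$\|u\|^2=\Phi(\xi)+\Phi'(\xi). \tag{9}$$

By rule (iii), $\Phi(\xi)$ and $\Phi'(\xi)$ have degree at most $C$ as functions on $\Omega$.

The terms of $\Phi$ are controlled by the last condition in (4). The terms of $\Phi'$ are centred under the true model, for every $(G,\theta)$. Indeed, with $R_i$ as in Appendix A,

$$Y_\beta'=(u_\beta-g_\beta R_i)-D_i^*g_\beta,$$

and both parts are centred at $i$.

**Lemma 7** *Each of $\langle\Phi^{2r}\rangle_w$ and $\langle\Phi'^{\,2r}\rangle_{1_I}$ is $\preceq(2r)^{Cr}\|u\|^{2r}+1$. The certificates have degree at most $Cr$, and degree at most one in $w$.*

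Proof of lemma: Consider $\Phi$ first. Expand the power over tuples $(\beta_1,\dots,\beta_{2r})$. Split the term of each tuple according to the pattern of $G$ around its sites. Let $\chi$ be the indicator of one pattern; by rule (iii) it is a square of degree at most $Cr$.

The pattern determines which of the indices are active, the polynomials $g_{\beta_j}$, and the values $L(\beta_j,\beta_{j'})$. Terms with an inactive index vanish. In the other terms, $\prod_jY_{\beta_j}$ agrees on the pattern with a fixed polynomial in $(\xi,\theta)$. That polynomial has degree at most $a$ in $\xi$ and at most $2r$ in $\theta$, and its absolute coefficients sum to at most $C^r$. Let $Z$ be its average $\langle\cdot\rangle_w$. The term to be bounded is $\chi Z\prod_ju_{\beta_j}$.

Suppose that some position, with site $i$, is isolated. By (7), the product of the $Y_{\beta_j}$ equals $D_i^\theta v$ on the pattern, where $v$ is a polynomial with the same bounds. Thus $Z\prod_ju_{\beta_j}$ is there a linear combination of the products $\theta^\sigma\langle D_i^\theta\xi^\mu\rangle_w$, with $|\sigma|\le4r$ and with absolute coefficients summing to at most $C^r$. By rule (i), the term is $\preceq C^r\tau\chi$. The indicators of the patterns sum to one, and there are at most $n^{Cr}$ tuples. All these terms together are therefore $\preceq1$ if $C_2$ is large enough.

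Suppose that no position is isolated. Rule (i) and the moment constraints give $-z\preceq Z\preceq z$ with $z=C^rK\le(2r)^{Cr}$. Choose $(F,S)$ as in Lemma 6. By rule (ii), the term is

$$\preceq\tfrac z2\,\chi\,\big(P_S^2+P_{S^c}^2\big).$$

For a fixed tuple, $\prod_{\{j,j'\}\in F}L(\beta_j,\beta_{j'})$ is a sum of pattern indicators, and it includes all patterns for which $(F,S)$ was chosen. So it suffices to certify (8) with $q=r$.

The proof of (8) uses only the inequalities $1-L(\beta,\beta')\ge0$ and $C-\sum_{\beta'}L(\beta,\beta')\ge0$, multiplied by $P_S^2$ and by other factors $L$. By rule (iii), these two expressions and each factor $L$ are squares of bounded degree. Hence (8) holds with $\preceq$, in degree at most $Cr$. Summing over $(F,S)$ proves the claim for $\Phi$.

For $\Phi'$, the moments $\langle\xi^\mu\rangle_{1_I}$ are numbers of absolute value at most $K$. The terms without an isolated position are then treated in the same way. If a position is isolated, centring gives $E\prod_jY'_{\beta_j}=0$ on the pattern. We may therefore replace each moment by $\langle\xi^\mu\rangle_{1_I}-E\mathbf x^\mu$, which is at most $\tau$ in absolute value. Rule (i) again bounds the term by $C^r\tau\chi$. ∎

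Let $\omega=\frac1m\sum_{t\in I}w_t$ be the overlap of the chosen subset with $I$. The binary form $4^r(y^{2r}+y'^{\,2r})-(y+y')^{2r}$ is non-negative, and hence a sum of squares. Apply it to (9) at each $\mathbf x(t)$ with $t\in I$, multiply by $w_t/m$, and sum. Using the constraints $0\le w_t\le1$ and then Lemma 7, we obtain

$$\omega\|u\|^{4r}\ \preceq\ 4^r\big(\langle\Phi^{2r}\rangle_w+\langle\Phi'^{\,2r}\rangle_{1_I}\big)\ \preceq\ \Lambda\big(\|u\|^{2r}+1\big),\qquad\Lambda=(2r)^{Cr}.$$

This certificate has degree at most one in $w$, so we may multiply it by $\omega$. Put $y=\omega\|u\|^{2r}$. Since $\tilde E\omega\le1$ and $\tilde E(y-\tilde Ey)^2\ge0$, we get $(\tilde Ey)^2\le\tilde Ey^2\le\Lambda(\tilde Ey+1)$. Therefore

$$\tilde E\big\{\omega\|u\|^{2r}\big\}\le\Lambda+1. \tag{10}$$

### B.4 Rounding

The set of attainable vectors $(\tilde Ew_t)_t$ is convex and contains $1_I$. Since $\pi$ is its point of least norm, $\pi^T(1_I-\pi)\ge0$. Also $\sum_t\pi_t=m$. Hence

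$$\sum_{t\in I}\pi_t\ge\|\pi\|^2\ge m^2/T.$$

So $\nu_t=\pi_t/m$ is a probability distribution on the observations, and $\nu(I)\ge\alpha$.

For $\pi_t>0$, put $\tilde E_tf=\tilde E\{w_tf\}/\pi_t$ and $\bar\theta_t=\tilde E_t\theta$. The functional $\tilde E_t$ is non-negative on squares of polynomials in $\theta$ of degree at most $r$. Thus $\|\bar\theta_t-\theta^*\|^2\le c_t$, where $c_t=\tilde E_t\|u\|^2$.

Moreover $c_t^r\le\tilde E_t\|u\|^{2r}$. To see this, note that for $c\ge0$ the polynomial $z^r-c^r-rc^{r-1}(z-c)$ is $(z-c)^2$ times a polynomial with non-negative coefficients. It becomes a sum of squares when $z=\|u\|^2$.

Now (10) gives

$$\sum_{t\in I}\nu_t\|\bar\theta_t-\theta^*\|^{2r}\le\Lambda+1.$$

Let $\rho_0=(2(\Lambda+1)/\alpha)^{1/(2r)}$. By Markov's inequality, the points $\bar\theta_t$ within distance $\rho_0$ of $\theta^*$ have $\nu$-mass at least $\alpha/2$.

Call $\bar\theta_t$ *popular* if the points within distance $2\rho_0$ of it have mass at least $\alpha/4$. Choose greedily a maximal set of popular points whose pairwise distances exceed $4\rho_0$. It has at most $4/\alpha$ elements. Every $\bar\theta_t$ within $\rho_0$ of $\theta^*$ is popular, so some chosen point $\bar\theta$ is within $5\rho_0$ of $\theta^*$. If no point is popular, the algorithm returns the zero vector.

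The entries of the chosen points are in $[-A,A]$, and it remains to make these points sparse. Say that $(i,\kappa)$ *touches* $i$ and the variables of $\xi^\kappa$. For every model in $\mathcal M$, each variable is touched by at most $s_1\le C$ non-zero entries. Keep an entry of $\bar\theta$ only if, at every variable that it touches, it is among the $s_1$ largest in absolute value, with ties broken in a fixed order. The resulting vector $\hat\theta$ is carried by a graph of degree at most $C$.

If an entry $\beta$ with $\theta^*_\beta\ne0$ is dropped, it shares a variable with some $\beta'$ for which $\theta^*_{\beta'}=0$ and $|\bar\theta_{\beta'}|\ge|\bar\theta_\beta|$. Then

$$|\theta_\beta^*|\le|\bar\theta_\beta-\theta^*_\beta|+|\bar\theta_{\beta'}-\theta^*_{\beta'}|.$$

Each $\beta'$ is used for at most $(d_0+1)s_1$ entries $\beta$. Hence $\|\hat\theta-\theta^*\|\le C\|\bar\theta-\theta^*\|\le C\rho_0$, which is (5).

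We have argued as if the program were solved exactly. As usual, one relaxes each semidefinite condition by an exponentially small multiple of the identity and applies the ellipsoid method. The certificates above have coefficients of at most exponential size, so the inequalities change negligibly. Indices with $\pi_t<1/(8T^2)$ are ignored, and the entries of $\bar\theta_t$ are clipped to $[-A,A]$. The slack between $\alpha/2$ and $\alpha/4$ absorbs these changes. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

We first record a consequence of Theorem 1. Suppose that a list from Theorem 2 has at most $T$ elements and is independent of $\mathbf x$. Suppose also that one element is within $\rho\ge1$ of the parameter of $\mathbf x$. Take $q=\lceil2\log T\rceil$, so that $\lambda\le(\log T)^C$. With probability at least $1-4T^{-3}$, (3) holds for the whole list.

On this event, the excess objective of the near element is at most $2\lambda^2\rho^2$. An element at distance $\Delta\ge16\lambda^3\rho$ has excess objective at least

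$$\frac{\Delta^2}{8\lambda^2}-\lambda\Delta\ \ge\ \frac{\Delta^2}{16\lambda^2}\ >\ 2\lambda^2\rho^2.$$

Consequently,

$$\text{the minimizer of } J(\mathbf x;\cdot)\text{ over the list is within }16\lambda^3\rho\text{ of the parameter of }\mathbf x. \tag{11}$$

**Proof of Theorem 3.** All estimates and all true parameters have norm at most $C\sqrt n$. So (6) is trivial if $n$ is bounded by a constant or if $\log T>n^{1/(4d)}$. We exclude both cases.

Make the $k$ sets disjoint, and call a set *heavy* if its probability is at least $\varepsilon/(2k)$. With probability at least $1-\varepsilon/2$, $\theta(h(t))$ lies in a heavy set. Condition on $h(t)$, and fix a model $p_0\propto\exp U_0$ from $\mathcal M$ whose parameter is in that set.

Let $Q=[-b,b]^n$ with $b=eB\lceil4\log T\rceil$. By condition 3 and Markov's inequality, every model in $\mathcal M$ gives the complement of $Q$ probability at most $nT^{-4}\le T^{-3}$.

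If $\theta(h)$ is in the same set, $U_h-U_0$ has at most $Cn$ monomials, and its coefficient norm is at most $C/n$. On $Q$ we therefore have

$$|U_h-U_0|\le Cn^{-1/2}b^d\le Cn^{-1/4}\le0.1.$$

It follows that $p(\cdot\mid h)\ge\frac12p_0(\cdot\mid Q)$. We may thus generate each observation from this set by tossing a fair coin, and drawing from $p_0(\cdot\mid Q)$ when it shows heads.

Consider the half of the data that does not contain $t$. The number of draws from $p_0(\cdot\mid Q)$ in it is binomial with mean at least $\varepsilon T/(4k)$. It is at least $m$, except with probability $16k/(\varepsilon T)$. The joint law of the first $m$ of these draws is within total variation distance $T^{-2}$ of that of $m$ draws from $p_0$.

By Theorem 2, the list from this half therefore contains a vector within

$$\rho=(2r)^C(k/\varepsilon)^{1/(2r)}$$

of $\theta(h(t))$, except with probability $(nr)^{Cr}k/(\varepsilon T)$. The list has at most $32k/\varepsilon\le T$ elements, so (11) applies and gives (6). By the lower bound on $T$, the failure probabilities add up to at most $\varepsilon$. ∎

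**Proof of Corollary 4.** Use $m=\lceil w_0T/2\rceil$. There are at most $1/w_0$ components. By Chebyshev's inequality and Theorem 2, both lists contain a vector within $\rho=(2r)^Cw_0^{-1/(2r)}$ of every component, except with probability $(nr)^{Cr}/(w_0^2T)$. Then (11) holds for all $2T$ observations, except with probability $8T^{-2}$.

The assumed separation exceeds $64\lambda^3\rho$. Two observations therefore come from the same component exactly when their estimates are within $32\lambda^3\rho$ of each other. This gives the partition. The sizes of its classes give the weights to within $\varepsilon$, by Chebyshev's inequality.

On each class we now apply ordinary score matching, one site at a time. For each $i$, minimize the class average of the $i$-th term of $J$ over the admissible polynomials $\psi_i$ that involve at most $s$ variables other than $\xi_i$. This is a set of at most $n^C$ quadratic problems.

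Let $\delta=\varepsilon/(C\sqrt n)$ with $C$ large. Except with probability $n^C/(w_0^2T\varepsilon^2)$, the empirical moments of every component, up to order $2d_0+1$, are within $\delta$ of the true ones.

Write a competitor as $\psi_i^*+R$, and let $\|R\|$ be the Euclidean norm of the coefficients of $R$. Its excess objective is the class average of $D_i^*R+\frac12R^2$. By (2), this is at least

$$\tfrac12ER^2-C\delta\big(\|R\|+\|R\|^2\big).$$

Apply Lemma 5 to the graph $G^*$ with edges added from $i$ to the variables of $R$. It gives $R_\kappa=E\{g_{i,\kappa}R\}$, so $ER^2\ge\|R\|^2/C$ by the Cauchy–Schwarz inequality. Hence the minimum is attained. At the minimizer the excess objective is at most zero, which forces $\|R\|\le C\delta$.

Summing the squares over the sites bounds the error of each parameter vector by $C\sqrt n\,\delta\le\varepsilon$. By the lower bound on $T$, the failure probabilities add up to at most $0.01$. ∎
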